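# Power of Random Input Weights in Reservoir Computing: Exact Error Exponents for First-Order LTI Systems with Several Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In reservoir computing, the recurrent and input weights are drawn at random and only the readout is trained. Jere, Zheng, Said and Liu asked which distribution of recurrent weights (poles) minimizes the mean error of a linear, non-interconnected reservoir approximating a first-order linear time-invariant (LTI) system. They treated one input, where the input weights play no role. We determine the exact error exponent for $D\ge2$ inputs, where they do.

Let the $M$ real poles be independent with a common density. Let the input weight vectors be i.i.d. and independent of the poles, with a law that gives probability zero to every hyperplane through the origin. We show that the mean projection error for a target pole $\alpha$, averaged over input directions, is
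$$e^{o(M)}\Big(\mathbb E_\beta\Big|\frac{\alpha-\beta}{1-\alpha\beta}\Big|^{2/D}\Big)^M .$$
A matching lower bound holds for input weights optimized with knowledge of all the poles, including $\alpha$. Giving each input its own bank of neurons is exponentially worse in the mean. For $\alpha$ uniform on a symmetric interval, we characterize the optimum pole distribution. We also construct a fully random reservoir that attains a fraction $1-O(1/D)$ of the best exponent of any linear reservoir, uniformly in the interval.

## I. Introduction

An echo state network (ESN) passes its input through a fixed recurrent layer, called the reservoir, and trains a linear readout of the state [2]. Since the fixed weights are usually random, it is natural to ask how much accuracy is lost by not designing them.

Jere, Zheng, Said and Liu [1] turned this into a precise problem. Their reservoir consists of $M$ linear neurons with self-loops only. The self-loop weights are i.i.d., the target is a first-order filter with a random pole, and the objective is the mean projection error. From an approximation that retains the two poles nearest to the target, they obtained an $M^{-4}$ scaling law and a pole density proportional to $1/(1-\beta^2)$.

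Their general model has $D$ inputs, as required in applications such as multi-antenna symbol detection [3]. Their analysis, however, sets every input weight to one, because the readout can absorb it. This reduction is possible only for $D=1$. With several inputs, each neuron observes one linear combination of them, and the readout cannot change that combination. We ask how small the error can then be, and whether random combinations achieve it.

### A. State of the Art in Reservoir Configuration

For one input, the projection error is exactly the squared modulus of a Blaschke product. This is a basic fact about rational orthogonal bases [4], and it shows that the true decay is exponential in $M$. The best deterministic poles come from Zolotarev's problem [5], [6]. Recent work considers random versus geometric pole spacing [7] and fixed versus trained poles [8].

For several inputs, the failure of the scalar reduction is noted in [9]. One remedy is to share a sampled set of poles among all channels [10], which repeats the scalar design $D$ times. General input weights lead to tangential interpolation and Blaschke–Potapov products [11]. The determinant of such a product is explicit, but its norm, which is the error, depends on all the directions through a noncommutative recursion. In model reduction and rational approximation, the directions are often selected adaptively [12] or prescribed [13].

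The closest probabilistic results that we know bound the least singular value of a random block Krylov matrix [14], [15]. They do not give a sharp approximation exponent. We know of no earlier proof that random directions attain the optimum exponent.

### B. Our Contributions

All results concern linear activation, real target poles and unrestricted readout weights.

1. For fixed, separated real poles, Gaussian input weights attain a lower bound valid for all input weights, up to a factor polynomial in $M$ and in the inverse separation (Theorem 1).
2. For i.i.d. poles with any density, we obtain the exact exponent of the mean error, provided the weight law charges no hyperplane (Theorem 2). This condition cannot be weakened if the result is to hold for every density and target interval (Corollary 2.1). Separate banks have a strictly smaller exponent (Corollary 2.2).
3. We solve the optimization problem of [1] at the level of the exponent for every $D\ge2$. The optimum is attained by a law without atoms exactly when $D\ge3$ (Theorem 3).
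4. We compare random reservoirs with the best designed reservoirs, allowing the latter arbitrary interconnections. The relative loss in the exponent is $O(1/D)$, and we compute its limit as the target interval fills $(-1,1)$ (Theorem 4).

The main step is a maximum principle, which turns a lower bound on each neuron's distance from the others into an upper bound on the error. We combine it with two familiar devices: selection by maximal volume [16], and small-ball estimates for the distance from a subspace [17].

Section II formulates the problem. Section III gives the lower bounds, and Section IV shows that random input weights attain them for the given poles. Section V optimizes the poles, Section VI evaluates the exponents, and Section VII concludes.

**Notation:** $\|\cdot\|$ is the Hilbert space norm of a vector or the operator norm of a matrix, and $^*$ on a matrix or vector is the conjugate transpose. For $z,\beta$ in the unit disk, put
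$$b_\beta(z)=\frac{z-\beta}{1-\bar\beta z},\qquad \rho(z,\beta)=|b_\beta(z)| .$$
The function $\rho$ is the pseudohyperbolic metric. Points are *$\Delta$-separated* if their pairwise $\rho$-distances are at least $\Delta$. Hyperplanes pass through the origin.

## II. Problem Formulation

### A. The Linear ESN with Several Inputs

A reservoir is a system
$$x[n]=W_{\rm res}\,x[n-1]+W_{\rm in}\,u[n],\qquad u[n]\in\mathbb R^D,\quad x[n]\in\mathbb R^M .$$
Its poles are the eigenvalues $\beta_1,\dots,\beta_M$ of $W_{\rm res}$, which we assume lie in the open unit disk.

We identify an impulse response $h[n]\in\mathbb C^D$ with the series $\sum_{n\ge0}h[n]z^n$. Square-summable responses form the Hardy space $H^2$. The response $h_m$ of neuron $m$ is the transpose of row $m$ of $(I-zW_{\rm res})^{-1}W_{\rm in}$. Let $\Omega\subset H^2$ be the span of $h_1,\dots,h_M$. For a real target, the nearest point of $\Omega$ is given by a real readout.

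In a non-interconnected reservoir, $W_{\rm res}$ is diagonal and
$$h_m(z)=\frac{w_m}{1-\beta_m z},$$
where $w_m^T$ is row $m$ of $W_{\rm in}$.

### B. Approximating an Atomic LTI System

For $\alpha\in(-1,1)$ and $v\in\mathbb R^D$, define the target and its projection error by
$$s_{\alpha,v}(z)=\frac{\sqrt{1-\alpha^2}}{1-\alpha z}\,v,\qquad \varepsilon(\alpha,v)=\operatorname{dist}(s_{\alpha,v},\Omega)^2 .$$
The target has norm $\|v\|$. For $D=1$ and $v=1$, this is the loss used in [1]. In general it is a nonnegative quadratic form in $v$. We write
$$\bar\varepsilon(\alpha)=\frac1D\sum_{i=1}^D\varepsilon(\alpha,e_i),\qquad \varepsilon_{\max}(\alpha)=\max_{\|v\|=1}\varepsilon(\alpha,v).$$
The first quantity is the average error over unit directions. It is also the normalized error for the single $D$-output system with impulse response $\alpha^nI_D$.

### C. ESN Initialization and the Error Exponent

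A *random reservoir* is non-interconnected and has i.i.d. poles with a law $\mu$ on $(-1,1)$. Its vectors $w_m$ are i.i.d. and independent of the poles. As in [1], the target pole is uniform on $[-\alpha_0,\alpha_0]$, where $0<\alpha_0<1$. The objective is
$$\mathcal E_M=\mathbb E_\alpha\,\mathbb E\,\bar\varepsilon(\alpha),$$
and its *exponent* is $\lim_{M\to\infty}-M^{-1}\log\mathcal E_M$, with $D$ fixed. Our answer will be expressed through
$$J_D(\alpha)=\int\rho(\alpha,\beta)^{2/D}\,d\mu(\beta),\qquad R_D(\mu)=-\log\max_{|\alpha|\le\alpha_0}J_D(\alpha).\tag{1}$$

We measure the concentration of the two laws by
$$q(\tau)=\sup_{\|v\|=1}\Pr\big(|v^Tw_1|\le\tau\|w_1\|\big),\qquad \lambda(\Delta)=\sup_{x\in(-1,1)}\mu\{\beta:\rho(x,\beta)<\Delta\}.$$
Thus $q(0)=0$ means that the weight law charges no hyperplane. The weight law is *regular* with exponent $\eta>0$ if $q(\tau)=O(\tau^\eta)$, and the pole law is regular if $\lambda(\Delta)=O(\Delta^\eta)$. Standard Gaussian weights, i.i.d. uniform entries on $[-1,1]$, and bounded pole densities are all regular with $\eta=1$.

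## III. Limits for Every Reservoir

### A. The Error as a Matrix Product

We use the classical Blaschke–Potapov factorization [11] in the following form. Appendix A gives a short proof.

**Lemma 1.** *For every reservoir, $\Omega^\perp=\Theta H^2$ for a rational $D\times D$ function $\Theta$ that is holomorphic on the closed disk and unitary on the circle. It is unique up to a constant unitary factor on the right, and it has the following properties.*

*(a) For $\alpha\in(-1,1)$, we have $\varepsilon(\alpha,v)=\|\Theta(\alpha)^*v\|^2$ and $|\det\Theta(\alpha)|\ge\prod_m\rho(\alpha,\beta_m)$.*

*(b) Append an isolated neuron with real pole $\beta$ and weight vector $w$. If $y=\Theta(\beta)^*w\ne0$, then $\Theta$ is replaced by $\Theta\,(I-P+b_\beta P)$, where $P=yy^*/\|y\|^2$.*

*(c) For a non-interconnected reservoir with distinct poles and nonzero weight vectors, $|\det\Theta(z)|=\prod_m\rho(z,\beta_m)$ throughout the disk.*

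In case (c), the input weights cannot change the product of the $D$ eigenvalues of the error. They can only redistribute it among directions.

### B. Lower Bounds

Let $K$ and $K'$ be the complete elliptic integrals of the first kind with moduli $\alpha_0^2$ and $\sqrt{1-\alpha_0^4}$. The Green equilibrium measure of $[-\alpha_0,\alpha_0]$ in the disk is the probability measure
$$d\omega(\beta)=\frac{d\beta}{2K\sqrt{(\alpha_0^2-\beta^2)(1-\alpha_0^2\beta^2)}} .\tag{2}$$
It is classical [5], [6] that
$$\int\log\frac1{\rho(z,\beta)}\,d\omega(\beta)\le\gamma:=\frac{\pi K'}{4K}\qquad(|z|<1),\tag{3}$$
with equality on $[-\alpha_0,\alpha_0]$. Put $\Gamma_D=2\gamma/D$.

**Proposition 1.** *Every reservoir satisfies*
$$\bar\varepsilon(\alpha)\ge\prod_{m=1}^M\rho(\alpha,\beta_m)^{2/D}.\tag{4}$$
*Moreover, $\mathbb E_\alpha\bar\varepsilon(\alpha)\ge c\,e^{-\Gamma_DM}$, where $c>0$ depends only on $\alpha_0$.*

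*Proof.* Apply the arithmetic–geometric mean inequality to the eigenvalues of $\Theta(\alpha)\Theta(\alpha)^*$ to get (4). Let $f$ be the density of $\omega$ relative to the uniform prior. Then $\int|\log f|\,d\omega<\infty$. By Jensen's inequality, (4) and (3),
$$\log\mathbb E_\alpha\bar\varepsilon\ge\int\log(\bar\varepsilon/f)\,d\omega\ge-\Gamma_DM-\int\log f\,d\omega.\qquad\blacksquare$$

Zolotarev's construction gives $k$ distinct real poles with $\prod_m\rho(\alpha,\beta_m)\le2e^{-\gamma k}$ on the interval [5]. Using it on each input with $k=\lfloor M/D\rfloor$ shows that $\Gamma_D$ is the best exponent over all reservoirs.

## IV. Optimality of Random Input Weights

In this section, $D\ge2$ and the reservoir is non-interconnected. We rescale each nonzero $w_m$ to unit length, which changes neither $\Omega$ nor $q$. Fix $0<\Delta<1$ and $0<\tau\le1$.

### A. Balanced Sets of Neurons

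For $T\subset\{1,\dots,M\}$, let $\varepsilon_T$ be the error obtained from the neurons in $T$, and put
$$\pi_T(z)=\prod_{m\in T}\rho(z,\beta_m).$$
The normalized response of neuron $m$ is itself a target, namely $s_{\beta_m,w_m}$. We call $T$ *$\tau$-balanced* if
$$\varepsilon_{T\setminus\{m\}}(\beta_m,w_m)\ge\tau^2\,\pi_{T\setminus\{m\}}(\beta_m)^{2/D}\qquad\text{for all }m\in T.\tag{5}$$
In words, no neuron is approximated by the others much better than (4) permits for an average direction. These finitely many lower bounds force an upper bound in every direction.

**Lemma 2.** *Suppose that $\alpha$ and the poles in $T$ are $\Delta$-separated, and that $T$ is $\tau$-balanced. Then, for every unit vector $v$,*
$$\varepsilon_T(\alpha,v)\le\Big(\frac{4^D}{\Delta\tau}\Big)^{2D-2}\pi_T(\alpha)^{2/D}.$$

The proof is in Appendix B.

The whole reservoir may fail to be balanced. Since the mean error is exponentially small, a polynomially small probability of failure cannot be ignored. We therefore find a balanced subset for every realization and control the neurons that it omits.

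**Lemma 3.** *Fix distinct poles and draw i.i.d. weight vectors. There is a random set $\widehat T$ that is always $\tau$-balanced and satisfies*
$$\Pr(\widehat T=T)\le q(\tau)^{M-|T|}\qquad\text{for every }T .$$

The proof is in Appendix C.

### B. Error Bound for Fixed Poles

**Theorem 1.** *Let $\alpha,\beta_1,\dots,\beta_M\in(-1,1)$ be $\Delta$-separated. For i.i.d. weight vectors with any law,*
$$\mathbb E\,\varepsilon_{\max}(\alpha)\le\Big(\frac{4^D}{\Delta\tau}\Big)^{2D-2}\prod_{m=1}^M\Big(\rho(\alpha,\beta_m)^{2/D}+q(\tau)\Big).\tag{6}$$
*In particular, for standard Gaussian weights,*
$$\mathbb E\,\varepsilon_{\max}(\alpha)\le C_D\Big(\frac M{\Delta^2}\Big)^{2D-2}\prod_{m=1}^M\rho(\alpha,\beta_m)^{2/D},\tag{7}$$
*where $C_D$ depends only on $D$.*

*Proof.* Deleting neurons cannot reduce the error, so it suffices to apply Lemma 2 to $\widehat T$. By Lemma 3,
$$\mathbb E\,\pi_{\widehat T}(\alpha)^{2/D}\le\sum_T\pi_T(\alpha)^{2/D}q(\tau)^{M-|T|}=\prod_m\big(\rho(\alpha,\beta_m)^{2/D}+q(\tau)\big).$$
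This proves (6). For (7), take $\tau=\Delta/M$, and use $q(\tau)=O(\tau)$ and $\rho(\alpha,\beta_m)^{2/D}\ge\Delta$. $\blacksquare$

Compare (7) with (4). For the target $\alpha^nI_D$, training $W_{\rm in}$ with these poles can improve on Gaussian weights by at most the polynomial factor in (7).

### C. The Exact Exponent for Random Poles

**Theorem 2.** *For every random reservoir with $D\ge2$ and every $\alpha\in(-1,1)$,*
$$J_D(\alpha)^M\le\mathbb E\,\bar\varepsilon(\alpha)\le\mathbb E\,\varepsilon_{\max}(\alpha)\le\Big(\frac{4^D}{\Delta\tau}\Big)^{2D-2}\big(J_D(\alpha)+q(\tau)+M\lambda(\Delta)\big)^M.\tag{8}$$
*The lower bound also holds when $W_{\rm in}$ depends on $\alpha$ and on the poles. Furthermore:*

*(a) If both laws are regular with exponent $\eta$, then for $M\ge2$,*
$$\mathbb E\,\varepsilon_{\max}(\alpha)\le C\,M^{6(D-1)/\eta}J_D(\alpha)^M,$$
*where $C$ is independent of $M$ and $\alpha$.*

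*(b) If $q(0)=0$, and $\mu$ either has a density or is regular, then $\mathbb E\,\bar\varepsilon(\alpha)=e^{o(M)}J_D(\alpha)^M$ uniformly in $\alpha$. The exponent of $\mathcal E_M$ is $R_D(\mu)$.*

*Proof.* The lower bound follows from (4) and the independence of the poles.

For the upper bound, inspect the poles in order. Discard a pole if its $\rho$-distance from $\alpha$ or from an earlier pole is less than $\Delta$. Conditionally on the poles, apply (6) to the remaining neurons. In the resulting product, assign the factor $1$ to each discarded neuron. Given the earlier poles, a neuron is discarded with probability at most $M\lambda(\Delta)$. Its factor therefore has conditional mean at most $J_D(\alpha)+q(\tau)+M\lambda(\Delta)$. Iterated conditioning proves (8).

In both (a) and (b), we have $\lambda(\Delta_0)\le1/2$ for some $\Delta_0>0$. Hence $J_D(\alpha)\ge\Delta_0^{2/D}/2$ for all $\alpha$. For (a), choose $\tau=M^{-1/\eta}$ and $\Delta=M^{-2/\eta}$. The last base in (8) is then $J_D(\alpha)(1+O(1/M))$.

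For (b), we first check that $q(\tau)\to0$ as $\tau\to0$. If $\tau_n\to0$ and the unit vectors $v_n$ converge to $v$, then
$$\Pr(|v_n^Tw_1|\le\tau_n)\le\Pr\big(|v^Tw_1|\le\tau_n+\|v_n-v\|\big)\longrightarrow0 .$$
Compactness of the sphere gives the claim. Now take $\tau=1/M$. If $\mu$ is regular, choose $\Delta$ as in (a).

If $\mu$ has a density $f$, also discard the poles at which $f>A$. The same argument bounds the base by
$$J_D(\alpha)+q(\tau)+\mu\{f>A\}+4AM\Delta,$$
because $\rho(x,\beta)<\Delta$ implies $|x-\beta|<2\Delta$. Take $\Delta=M^{-2}$, let $M\to\infty$, and then let $A\to\infty$.

Finally, $J_D$ is continuous, so $(\mathbb E_\alpha J_D(\alpha)^M)^{1/M}$ tends to its maximum on $[-\alpha_0,\alpha_0]$. $\blacksquare$

The last step works for every prior with support $[-\alpha_0,\alpha_0]$. The exponent thus depends on the prior only through its support.

### D. Sparse, Binary and Dedicated Input Weights

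**Corollary 2.1.** *A weight law attains the exponent $R_D(\mu)$ for every pole density and every $\alpha_0$ if and only if it charges no hyperplane.*

*Proof.* Sufficiency is Theorem 2(b). Suppose that $\Pr(v^Tw_1=0)=q_0>0$ for a unit vector $v$. With probability $q_0^M$, all of $\Omega$ is orthogonal to $s_{\alpha,v}$. Thus $\mathcal E_M\ge q_0^M/D$. For poles uniform on $[-\alpha_0,\alpha_0]$, we have $J_D\le(2\alpha_0)^{2/D}$ on that interval. This is less than $q_0$ when $\alpha_0$ is small. $\blacksquare$

Random signs fail this condition. So do input weights that are set to zero with a fixed positive probability.

The direct extension of [1] uses $D$ *separate banks* of $M/D$ neurons, each connected to one input. The poles within a bank are i.i.d. Different banks may share their poles, as in [10].

**Corollary 2.2.** *For every pole density and every $D\ge2$, separate banks have exponent $R_1(\mu)/D$, and $R_1(\mu)/D<R_D(\mu)$.*

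*Proof.* The banks span orthogonal subspaces. Lemma 1 with one input gives $\mathbb E\,\bar\varepsilon(\alpha)=J_1(\alpha)^{M/D}$. Since $\rho(\alpha,\beta)$ is not almost surely constant, Jensen's inequality gives $J_D(\alpha)^D<J_1(\alpha)$. Apply this at a maximizer of $J_D$. $\blacksquare$

This gap concerns the mean error, which is sensitive to rare draws of the poles. With separate banks, one unfavorable draw of $M/D$ poles spoils an input direction. With Gaussian weights, all $M$ poles serve every direction.

### E. Extension to Higher-Order LTI Systems

Consider a matrix impulse response $\sum_kC_k\sqrt{1-\alpha_k^2}\,\alpha_k^n$ with finitely many real poles. By the triangle inequality, its squared error is at most
$$\Big(\sum_k\|C_k\|_F\,\varepsilon_{\max}(\alpha_k)^{1/2}\Big)^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. The upper bounds therefore apply to each term. We claim matching lower bounds only for first-order targets.

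## V. Reservoir Optimization

### A. The Optimum Pole Distribution

Put $\alpha=\tanh s$, $\beta=\tanh t$ and $\alpha_0=\tanh L$, so that $\rho(\alpha,\beta)=|\tanh(s-t)|$. We use the same symbol for a law in either coordinate. The density proposed in [1] becomes the uniform law on $[-L,L]$. With
$$\kappa_D(t)=1-|\tanh t|^{2/D},$$
we have $J_D=1-\kappa_D*\mu$. Define
$$V_D=\min_\mu\iint\kappa_D(s-t)\,d\mu(s)\,d\mu(t),\tag{9}$$
where the minimum is over probability measures on $[-L,L]$.

**Lemma 4.** *For $D\ge2$, problem (9) has a unique minimizer $\mu_D$. It is also the unique probability measure on $\mathbb R$ maximizing $\min_{[-L,L]}\kappa_D*\mu$. Its potential $\kappa_D*\mu_D$ equals $V_D$ on $[-L,L]$ and is smaller outside. The law $\mu_2$ has atoms at $\pm L$, whereas $\mu_D$ is regular for $D\ge3$.*

Equilibrium problems with convex decreasing kernels are well understood; see [18]. Appendix D proves the properties needed here.

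**Theorem 3.** *For $D\ge2$, no reservoir with i.i.d. real poles has an exponent greater than*
$$R_D^\star=-\log(1-V_D),$$
*whatever its input weights. With Gaussian input weights, $\mu_D$ attains $R_D^\star$ for $D\ge3$, and no other pole law does. For $D=2$, bounded densities approach $R_2^\star$, but no law without atoms attains it.*

*Proof.* By the lower bound in (8), a law $\mu$ has exponent at most $R_D(\mu)$. By Lemma 4, $R_D(\mu)\le R_D^\star$, with equality only for $\mu=\mu_D$. For $D\ge3$, Theorem 2 applies to $\mu_D$. For $D=2$, convolve $\mu_2$ with the uniform law on $[-\delta,\delta]$ and apply Theorem 2. The potentials converge uniformly as $\delta\to0$. $\blacksquare$

### B. The Price of Random Generation

We now compare random reservoirs with the best designed ones, whose exponent is $\Gamma_D$.

**Theorem 4.** *Let $D\ge2$.*

*(a) There is an absolute constant $C$ such that, for every $\alpha_0\in(0,1)$, the random reservoir with pole density (2) and Gaussian input weights has exponent*
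$$R_D(\omega)\ge\Big(1-\frac CD\Big)\Gamma_D .$$

*(b) For fixed $D$,*
$$\lim_{\alpha_0\to1}\frac{R_D^\star}{\Gamma_D}=\chi_D:=\frac8{\pi^2}\sum_{n=0}^\infty\frac1{(2n+1)(2n+1+2/D)} .\tag{10}$$
*For the density of [1] with Gaussian input weights, the corresponding limit is $\chi_D/2$. For separate banks with any choice of pole density, the upper limit is at most $4/\pi^2$.*

*Proof.* Put $g(t)=\log\coth|t|$ and $p=2/D$. By (3), $g*\omega=\gamma$ on $[-L,L]$.

(a) Fix $s\in[-L,L]$, draw $t$ from $\omega$, and let $Y=g(s-t)-g(2L)\ge0$. The inequalities $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $1+x\le e^x$ give
$$J_D(\tanh s)=e^{-pg(2L)}\,\mathbb E e^{-pY}\le\exp\Big(-p\gamma+\frac{p^2}2\,\mathbb EY^2\Big).$$
It suffices to prove $\mathbb EY^2\le C\gamma$ with an absolute constant.

In the coordinate $t$, the density (2) is proportional to $(1-\sinh^22t/\sinh^22L)^{-1/2}$. This function is at least one, so the normalizing factor is at most $1/(2L)$. Also,
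$$\frac{\sinh2|t|}{\sinh2L}\le\min\Big\{e^{-2(L-|t|)},\ \frac{|t|}L\Big\}.$$

If $L\ge1$, the density is at most $(1+\phi(L-|t|))/(2L)$, where $\phi(x)=(1-e^{-4x})^{-1/2}-1$. The functions $\phi^{3/2}$, $g^2$ and $g^6$ are integrable on $(0,\infty)$. Since $Y\le g(s-t)$, Hölder's inequality gives $\mathbb EY^2=O(1/L)$.

If $L\le1$, the density is at most $(1-t^2/L^2)^{-1/2}/(2L)$. Moreover, $Y\le\log(2L/|s-t|)$, because $(\tanh x)/x$ decreases. Rescaling by $L$ and using the same Hölder exponents gives $\mathbb EY^2=O(1)$.

Finally, averaging $g*\omega=\gamma$ over $[-L,L]$ gives
$$\gamma\ge\frac1{2L}\int_0^Lg\ge\frac1{2\max(1,L)}\int_0^1g .$$
Together, these estimates prove (a).

(b) Let $(k,V)$ be either $(\kappa_D,V_D)$ or $(g,\gamma)$. The corresponding potential has integral $\int_{\mathbb R}k$. It equals $V$ on $[-L,L]$ and is at most $\min\{V,k(|s|-L)\}$ outside. Hence
$$0\le\int_{\mathbb R}k-2LV\le2\int_0^\infty\min\{V,k(t)\}\,dt .$$
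The first inequality gives $V\to0$ as $L\to\infty$. Dominated convergence then gives $2LV\to\int_{\mathbb R}k$. Substituting $x=\tanh t$ and expanding $1/(1-x^2)$, we find
$$\int_{\mathbb R}g=\frac{\pi^2}4,\qquad\int_{\mathbb R}\kappa_D=2p\sum_{n\ge0}\frac1{(2n+1)(2n+1+p)} .$$
Since $R_D^\star\sim V_D$ and $\Gamma_D=p\gamma$, this proves (10).

For the uniform law on $[-L,L]$, the potential is concave on that interval. Its minimum is the endpoint value $(2L)^{-1}\int_0^{2L}\kappa_D\sim V_D/2$.

For separate banks, $\int_{\mathbb R}\kappa_1=2$ implies $\min_{[-L,L]}\kappa_1*\mu\le1/L$. By Corollary 2.2, their exponent is at most $-D^{-1}\log(1-1/L)$ when $L>1$. Divide by $\Gamma_D\sim\pi^2/(4DL)$. $\blacksquare$

## VI. Numerical Values of the Exponents

Table I evaluates Theorem 4(b). Its entries come from (10), not from simulation.

**Table I.** Fraction of the best exponent $\Gamma_D$ in the limit $\alpha_0\to1$.

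| Input weights and poles | $D=2$ | $D=3$ | $D=4$ | $D=8$ | $D\to\infty$ |
|---|---|---|---|---|---|
| Gaussian, supremum over pole laws | 0.562 | 0.652 | 0.711 | 0.828 | 1 |
| Gaussian, density of [1] | 0.281 | 0.326 | 0.356 | 0.414 | 0.5 |
| Separate banks, upper bound $4/\pi^2$ | 0.405 | 0.405 | 0.405 | 0.405 | 0.405 |

The number of neurons needed for a small mean error is asymptotically inversely proportional to the exponent. With eight inputs and in this limit, the optimum random reservoir needs about 1.21 times as many neurons as the best designed one. Random separate banks need at least $\pi^2/4\approx2.47$ times as many.

## VII. Conclusion and Future Work

For first-order targets with several inputs, Gaussian input weights attain the best exponent that a pole density allows. The remaining loss comes from drawing the poles independently. With the density (2), that relative loss tends to zero as the number of inputs grows.

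Our prefactors increase rapidly with $D$ and have not been optimized, so the comparisons are asymptotic in $M$. We have not determined the exact exponent for weight laws that charge hyperplanes. Limited training data, finite precision and nonlinear activations also remain to be treated.

## Appendix A: Proof of Lemma 1

A complex change of state basis leaves $\Omega$ unchanged, so assume that $W_{\rm res}$ is lower triangular. Let $S^*$ be the backward shift on $H^2$, and let $\Omega_m$ be the span of $h_1,\dots,h_m$. Then
$$S^*h_m-\beta_mh_m\in\Omega_{m-1}.$$

Suppose that $\Omega_{m-1}^\perp=\Theta H^2$, starting from $\Theta=I$. The functional $f\mapsto\langle\Theta f,h_m\rangle$ vanishes on $(z-\bar\beta_m)H^2$, because
$$\langle(z-\bar\beta_m)\Theta f,h_m\rangle=\langle\Theta f,S^*h_m-\beta_mh_m\rangle=0 .$$
It therefore equals $y^*f(\bar\beta_m)$ for some $y\in\mathbb C^D$. If $y=0$, nothing changes. Otherwise its kernel is $(I-P+b_{\bar\beta_m}P)H^2$, with $P=yy^*/\|y\|^2$. This new factor is unitary on the circle and has determinant $b_{\bar\beta_m}$. Induction proves existence and the determinant inequality, since $\rho(\alpha,\bar\beta)=\rho(\alpha,\beta)\le1$ for real $\alpha$.

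For $h_m=w/(1-\beta z)$ with $\beta$ real, the reproducing property gives $y=\Theta(\beta)^*w$. This proves (b). If the poles are distinct, then $\Theta(\beta)$ is invertible at each step, and (c) follows. The reproducing property also gives
$$\varepsilon(\alpha,v)=\sup_{\|f\|=1}(1-\alpha^2)\,|v^T\Theta(\alpha)f(\alpha)|^2=\|\Theta(\alpha)^*v\|^2 .$$

Finally, suppose that $\Theta H^2=\widetilde\Theta H^2$. Then $U=\Theta^{-1}\widetilde\Theta$ and its inverse are holomorphic in the disk and unitary on the circle. Both are contractions by the maximum principle. Thus $U^*=U^{-1}$ is holomorphic, and $U$ is constant. $\blacksquare$

## Appendix B: Proof of Lemma 2

The case $T=\varnothing$ is immediate. Otherwise, (5) shows that the weight vectors in $T$ are nonzero. Let $\Theta$ be the function of Lemma 1 for $T$, so that $|\det\Theta|=\pi_T$. Put $r=\Delta/2$ and $\delta=4^{-D}r$, and define
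$$N(z)=\pi_T(z)^{1/D}\,\|\Theta(z)^{-1}\|$$
on the compact set
$$G=\{z:|z|\le1,\ |b_{\beta_m}(z)|\ge\delta\text{ for all }m\in T\}.$$
Let $N_0=\max_GN$. We show that $N_0\le4^D/(\Delta\tau)$.

Away from the poles, $N$ is locally the norm of a holomorphic matrix function, and so obeys the maximum principle. It equals one on the unit circle. Hence either $N_0=1$, or the maximum is attained at a point $z_0$ with $\rho(z_0,\beta_m)=\delta$ for some $m\in T$. Assume the latter.

Write $b=b_{\beta_m}$, and let $A$ be the function of Lemma 1 for $T\setminus\{m\}$. Up to a constant unitary factor, which does not affect $N$,
$$\Theta=A\,(I-P+bP),\qquad P=\frac{yy^*}{\|y\|^2},\qquad y=A(\beta_m)^*w_m .$$
The disk $U=\{|b|\le r\}$ contains no other pole, so $\det A$ has a holomorphic $D$-th root near $U$. The function
$$H=(\det A)^{1/D}\,b\,\Theta^{-1}=(\det A)^{1/D}\big(b(I-P)+P\big)A^{-1}$$
is holomorphic there. On $U\cap G$ it satisfies $\|H\|=|b|^{1-1/D}N$.

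At the center, $PA(\beta_m)^{-1}=yw_m^T/\|y\|^2$. Also $\|y\|^2=\varepsilon_{T\setminus\{m\}}(\beta_m,w_m)$. By (5),
$$\|H(\beta_m)\|=\frac{\pi_{T\setminus\{m\}}(\beta_m)^{1/D}}{\|y\|}\le\frac1\tau .$$

The triangle inequality for $\rho$ shows that $\partial U\subset G$. Hence $\|H\|\le r^{1-1/D}N_0$ throughout $U$. Apply the Schwarz lemma to $H-H(\beta_m)$ in the coordinate $b$. It gives
$$\delta^{1-1/D}N_0=\|H(z_0)\|\le\frac1\tau+\frac{2\delta}r\,r^{1-1/D}N_0 .$$
Since $(\delta/r)^{1/D}=1/4$, this reads $N_0\le\delta^{1/D-1}/\tau+N_0/2$. Therefore
$$N_0\le\frac{2\cdot4^{D-1}r^{1/D-1}}\tau\le\frac{4^D}{\Delta\tau}.$$

Now $\alpha\in G$, so every singular value of $\Theta(\alpha)$ is at least $\pi_T(\alpha)^{1/D}/N_0$. Their product is $\pi_T(\alpha)$. The largest is consequently at most $N_0^{D-1}\pi_T(\alpha)^{1/D}$, and Lemma 1(a) completes the proof. $\blacksquare$

## Appendix C: Proof of Lemma 3

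Let $Z_T$ be the Gram determinant of the responses $s_{\beta_m,w_m}$, $m\in T$, with $Z_\varnothing=1$. Define
$$F(T)=Z_T\,\tau^{-2|T|}\prod_{\substack{i<j\\ i,j\in T}}\rho(\beta_i,\beta_j)^{-2/D}.$$
Adding a vector multiplies a Gram determinant by its squared distance from the previous span. Thus, for $m\notin T$,
$$F(T\cup\{m\})=F(T)\,\frac{\varepsilon_T(\beta_m,w_m)}{\tau^2\,\pi_T(\beta_m)^{2/D}} .\tag{11}$$

Let $\widehat T$ maximize $F$, with ties broken by a fixed rule. Then $F(\widehat T)\ge1$. Removing an element cannot increase $F$, so (11) shows that $\widehat T$ is $\tau$-balanced. Adding an element cannot increase $F$ either. Hence $\widehat T=T$ implies
$$\varepsilon_T(\beta_m,w_m)\le\tau^2\,\pi_T(\beta_m)^{2/D}\qquad\text{for all }m\notin T.\tag{12}$$

Fix a deterministic set $T$ and condition on its weight vectors. For $m\notin T$, let $v_m$ be a real unit eigenvector for the largest eigenvalue of the form $\varepsilon_T(\beta_m,\cdot)$. By (4),
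$$\varepsilon_T(\beta_m,w)\ge\pi_T(\beta_m)^{2/D}\,(v_m^Tw)^2\qquad(w\in\mathbb R^D).$$
Each $w_m$ is a unit vector or zero, so (12) forces $|v_m^Tw_m|\le\tau\|w_m\|$ for every $m\notin T$. These $M-|T|$ events are conditionally independent, and each has probability at most $q(\tau)$. $\blacksquare$

## Appendix D: Proof of Lemma 4

Write $p=2/D\le1$, $f(t)=|\tanh t|^p$ and $\kappa=1-f$. The kernel $\kappa$ is continuous and even. On $(0,\infty)$ it decreases to zero and has $\kappa''>0$.

*The potential.* A minimizer $\mu_D$ exists by weak compactness. Let $\Phi=\kappa*\mu_D$. Perturbing $\mu_D$ toward a point mass shows that $\Phi\ge V_D$ on $[-L,L]$. Since $\int\Phi\,d\mu_D=V_D$, equality holds on the support. The function $\Phi$ is strictly convex in any gap of the support, and it strictly decreases beyond the extreme points. It is therefore less than $V_D$ off the support, which must be all of $[-L,L]$.

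*Optimality and uniqueness.* Every probability measure $\mu$ on $\mathbb R$ satisfies
$$\min_{[-L,L]}\kappa*\mu\le\int\kappa*\mu\,d\mu_D=\int\Phi\,d\mu\le V_D .$$
If equality holds throughout, then $\mu$ is carried by $[-L,L]$ and $\kappa*\mu=V_D$ there. The signed measure $\sigma=\mu-\mu_D$ then has zero energy. Pólya's representation $\kappa(t)=\int_0^\infty(r-|t|)_+\kappa''(r)\,dr$ expresses this energy as
$$\int_0^\infty\kappa''(r)\int_{\mathbb R}\sigma([x,x+r])^2\,dx\,dr .$$
Hence $\sigma=0$. Every minimizer of (9) attains this equality, so both uniqueness claims follow.

*Atoms for $D=2$.* Divide the identity $\Phi(L-h)-\Phi(L)=0$ by $h$ and let $h\downarrow0$. Since $f$ is Lipschitz, dominated convergence gives
$$\mu_2\{L\}=\int_{t<L}\operatorname{sech}^2(L-t)\,d\mu_2(t)>0 .$$
The same argument applies at $-L$.

*Regularity for $D\ge3$.* We use hole filling [19]. Here $p<1$, and the constants may depend on $D$. Fix $s\in[-L,L]$ and $0<r\le r_0=\min(1,L)/4$. Choose $s'=s\pm4r$ in $[-L,L]$. Then
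$$\int\big(f(t-s')-f(t-s)\big)\,d\mu_D(t)=0 .$$

For $|t-s|\le r$, the integrand is at least $f(3r)-f(r)\ge cr^p$. For $|t-s|>r$, its absolute value is at most $Cr|t-s|^{p-1}$. When $|t-s|\ge8r$, this follows from $|f'(x)|=O(|x|^{p-1})$. Otherwise it follows from $f(x)\le|x|^p$. Consequently,
$$\mu_D([s-r,s+r])\le C'Q(r),\qquad Q(r)=\int_{|t-s|>r}\Big(\frac r{|t-s|}\Big)^{1-p}d\mu_D(t).$$

The function
$$\Psi(r)=\int\min\Big\{1,\Big(\frac r{|t-s|}\Big)^{1-p}\Big\}\,d\mu_D(t)=\mu_D([s-r,s+r])+Q(r)$$
is locally Lipschitz for $r>0$. For almost every $r\le r_0$,
$$r\Psi'(r)=(1-p)Q(r)\ge\eta\Psi(r),\qquad\eta=\frac{1-p}{1+C'} .$$
Integrating from $r$ to $r_0$ gives $\mu_D([s-r,s+r])\le(r/r_0)^\eta$, uniformly in $s$. Thus $\mu_D$ is regular. $\blacksquare$
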